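# Sharp rates of active-set methods with limited constraint memory for the matrix approximation problem in Frobenius norm

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines what exact acceleration of the free variables can achieve in dual active-set methods for the matrix approximation problem: find the positive semidefinite matrix nearest to a given symmetric matrix, subject to linear equalities and inequalities. Each iteration adds all violated inequalities to a working set and solves the restricted dual problem exactly. An inequality that has entered $j$ times is dropped after $\tau_j$ consecutive idle iterations, where $\tau_1\le\tau_2\le\cdots\le\infty$ is an arbitrary schedule. Let $\nu(K)$ be the largest number of entries that the schedule allows one inequality in $K$ iterations. Under the Slater condition and from a zero starting point, the worst-case dual gap after $K+1$ iterations is $L\|y^*_{\mathcal I}\|^2\nu(K)/K^2$ up to absolute constants. Here $L$ is the squared norm of the constraint map and $y^*_{\mathcal I}$ is the vector of optimal inequality multipliers. The lower bound is attained by nearest correlation matrix problems, of size polynomial in $K$, with lower bounds on a single row. Thus immediate dropping gives the rate $1/K$, a fixed memory $\tau$ gains a factor of order $\min(\tau,K)$, doubling the memory gives $\log K/K^2$, and $1/K^2$ holds if and only if some $\tau_j$ is infinite. Under quadratic growth we also obtain matching linear rates for the variant that keeps every inequality whose multiplier has once been positive.

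**Keywords** Matrix approximation · Active set · Dual problem · Constraint dropping · Lower bound

**Mathematics Subject Classification** 65K05 · 90C25 · 90C60

## 1 Introduction

We consider the matrix approximation problem

$$\begin{cases}\min & \frac12\|X-C\|_F^2\\ \text{s.t.} & \langle A_i,X\rangle=b_i,\quad i\in\mathcal E,\\ &\langle A_i,X\rangle\ge b_i,\quad i\in\mathcal I,\\ & X\in\mathcal S^n_+,\end{cases}\tag{1.1}$$

where $C$ and the $A_i$ are symmetric $n\times n$ matrices, $\mathcal S^n_+$ is the positive semidefinite cone, and there are $m$ linear constraints in all. A special case is the nearest correlation matrix problem in which the correlations of one asset, numbered $0$, are bounded from below:

$$\begin{cases}\min & \frac12\|X-C\|_F^2\\ \text{s.t.} & X_{ii}=1,\quad i=0,\dots,n-1,\\ & X_{0i}\ge l_i,\quad i=1,\dots,n-1,\\ & X\in\mathcal S^n_+.\end{cases}\tag{1.2}$$

Write $\mathcal A(X)=(\langle A_i,X\rangle)_i$, and let $X_+$ be the projection of $X$ onto $\mathcal S^n_+$. The dual of (1.1) is

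$$\min_{y\in\Omega}\ \phi(y):=\tfrac12\|(C+\mathcal A^*y)_+\|_F^2-b^Ty-\tfrac12\|C\|_F^2,\qquad \Omega=\{y\in\mathbb R^m \mid y_{\mathcal I}\ge0\}.\tag{1.3}$$

The function $\phi$ is convex. Its gradient $\mathcal A(C+\mathcal A^*y)_+-b$ is Lipschitz continuous with constant $L=\|\mathcal A\|^2$.

Higham (2002) treated the nearest correlation matrix problem by alternating projections. The dual problem has since been solved by BFGS (Malick 2004), by projected gradients (Boyd and Xiao 2005) and by Newton-type methods (Qi and Sun 2006; Gao and Sun 2009). For large $m$, Shen et al. (2020) proposed an active-set method based on that of Ni and Yuan (1997). It freezes every zero multiplier whose partial derivative is nonnegative, and it accelerates the free multipliers by L-BFGS. They proved global convergence under boundedness assumptions, but gave no rate. For comparison, the projected gradient method has the rate $O(1/K)$ and its accelerated version has the rate $O(1/K^2)$ (Beck and Teboulle 2009).

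We ask how far this design can be improved by a better solver for the free variables, and by a more patient freezing rule. To separate the two issues we solve for the free variables exactly. We then allow an inequality that has entered the working set $j$ times to stay idle there for $\tau_j$ iterations. The rule of Shen et al. corresponds to $\tau_j\equiv1$. The answer depends on the nondecreasing schedule $(\tau_j)$ only through

$$\nu(p)=\max\{j\ge1\mid \tau_1+\dots+\tau_{j-1}+j\le p\}.\tag{1.4}$$

Under the Slater condition and from $y^0=0$, Theorems 3.4 and 4.5 show that

$$\sup\ \frac{\phi(y^{K+1})-\phi(y^*)}{L\|y^*_{\mathcal I}\|^2}\ \asymp\ \frac{\nu(K)}{K^2},\tag{1.5}$$

with constants independent of $K$ and of the schedule. The supremum may be taken over all instances of (1.1), or only over those of (1.2).

Suppose now that $\phi$ grows quadratically with condition number $\kappa$, and that inequalities whose multipliers have once been positive are kept. Then the worst-case number $p$ of iterations per halving of the gap is governed by $p^2\asymp\kappa\,\nu(p)$ (Theorems 3.5 and 4.5). Table 1 lists some consequences.

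**Table 1** Worst-case orders for large $K$ and $\kappa$. The last column refers to the variant just described, and the constants in the third row depend on $\alpha>0$.

| Schedule | Normalized gap (1.5) | Iterations per halving |
|---|---|---|
| $\tau_j=1$ | $1/K$ | $\kappa$ |
| $\tau_j=\tau$ | $1/(\tau K)+1/K^2$ | $\kappa/\tau+\sqrt\kappa$ |
| $\tau_j=\lceil j^\alpha\rceil$ | $K^{-(1+2\alpha)/(1+\alpha)}$ | $\kappa^{(1+\alpha)/(1+2\alpha)}$ |
| $\tau_j=2^j$ | $\log K/K^2$ | $\sqrt{\kappa\log\kappa}$ |
| $\tau_j=1$ for $j<r$, $\tau_r=\infty$ | $\min(r,K)/K^2$ | $\min(\sqrt{r\kappa},\kappa)$ |

So with the freezing rule of Shen et al., even exact acceleration leaves the worst-case rate at that of projected gradients. Memory for constraints improves the rate. Yet no schedule of finite holding times, however fast it grows, reaches $1/K^2$.

Our bounds count exact solves of restricted problems, and the examples depend on $K$. They do not cover methods that add constraints before these are violated. The original algorithm of Shen et al., which does not solve restricted problems, is treated separately in Remark 4.2.

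Section 2 states the algorithm and relates it to earlier work. Section 3 proves the upper bounds. Section 4 constructs the matching examples, and Sect. 5 concludes.

## 2 Active-set algorithm with constraint memory

We write $g^k=\nabla\phi(y^k)$. An index $i\in\mathcal I$ is *violated* at $y$ if $\nabla_i\phi(y)<0$. It is *idle* at $y$ if $y_i=0$ and $\nabla_i\phi(y)\ge0$. The idle indices form the set called $C_1(y)$ by Shen et al. For $W\supseteq\mathcal E$ let

$$\Omega_W=\{y\in\Omega\mid y_i=0\text{ for } i\notin W\}.$$

A point $y\in\Omega_W$ minimizes $\phi$ over $\Omega_W$ if and only if

$$\nabla_i\phi(y)=0\ \ (i\in\mathcal E),\qquad \nabla_i\phi(y)\ge0,\quad y_i\nabla_i\phi(y)=0\ \ (i\in W\cap\mathcal I).\tag{2.1}$$

### 2.1 Exact acceleration of the free variables

Suppose that $y^k$ satisfies (2.1) for some $W$. The gradient then vanishes on $\mathcal E$ and on the positive multipliers. Hence the safe step of Shen et al. (2020, Eq. (2.5)) equals $-g^k_i$ on the violated indices and zero elsewhere, whatever quasi-Newton matrix and threshold are used.

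After this step the zero inequality multipliers are exactly those that were idle at $y^k$. Let us freeze them and minimize $\phi$ exactly over the other variables, subject to their signs. The result is one iteration of the algorithm below with $\tau_j\equiv1$.

### 2.2 Algorithm

A *schedule* is a nondecreasing sequence $\tau_1,\tau_2,\dots$ in $\{1,2,\dots\}\cup\{\infty\}$. We use the Slater condition in the following form.

- **(A1)** The matrices $A_i$, $i\in\mathcal E$, are linearly independent. Some positive definite matrix satisfies the equalities of (1.1) and satisfies all its inequalities strictly.

**Proposition 2.1** (Rockafellar 1974, Theorems 17 and 18; Gao and Sun 2009, Proposition 2.1) *Under (A1), the level sets of $\phi$ in $\Omega$ are compact. If $y^*$ solves (1.3), then $X^*=(C+\mathcal A^*y^*)_+$ solves (1.1), and the optimal value of (1.1) is $-\phi(y^*)$.*

In particular, all the subproblems below have solutions.

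**Algorithm 1: Active-set algorithm with schedule $(\tau_j)$**

1. Set $y^0=0$, $W_{-1}=\mathcal E$, $k=0$, and $n_i=0$ for $i\in\mathcal I$.
2. *Release.* Let $V_k=\{i\in\mathcal I\setminus W_{k-1}\mid g_i^k<0\}$. Increase $n_i$ by one for each $i\in V_k$.
3. *Drop.* Let $O_k$ consist of those $i\in W_{k-1}\cap\mathcal I$ that have been idle at $\tau_{n_i}$ consecutive iterates ending with $y^k$.
4. Set $W_k=(W_{k-1}\setminus O_k)\cup V_k$, and let $y^{k+1}$ minimize $\phi$ over $\Omega_{W_k}$.
5. Increase $k$ by one and return to Step 2.

The *conservative variant* excludes from $O_k$ every index whose multiplier has been positive at some iterate. All statements about Algorithm 1 apply to both variants unless one is specified.

**Remark 2.1** Put $\Delta_k=\phi(y^k)-\phi(y^*)$ and $X^k=(C+\mathcal A^*y^k)_+$. For $k\ge1$, the matrix $X^k$ solves (1.1) with only the linear constraints in $W_{k-1}$. Since $X^*$ is feasible for that problem, the projection inequality gives

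$$\|X^k-X^*\|_F^2\le\|X^*-C\|_F^2-\|X^k-C\|_F^2=2\Delta_k .$$

**Remark 2.2** We comment on related work. Gradient steps are combined with minimization on faces by Moré and Toraldo (1991), Byrd et al. (1995) and Hager and Zhang (2006). Dostál and Schöberl (2005) proved a linear rate of the form $1-c/\kappa$ for such a method on quadratics. Convergence under constraint dropping goes back to Topkis (1970) and Eaves and Zangwill (1971).

Growing working sets are used by Yuan et al. (2023), and by Martínez-Rubio et al. (2023), who bound the number of rounds for $M$-matrices by the size of the optimal support. Johnson and Guestrin (2018) guarantee progress by also adding constraints that are not violated. Schmelzer and Stoll (2026) bound the conjugate gradient work of an active-set method in terms of its number of outer steps.

The lower bounds of De Loera et al. (2020), Bach et al. (2025) and Disser and Mosis (2026) count the pivots needed for exact termination as a function of the dimension. Papadopoulos and Hintermüller (2026) study the growth of primal-dual active-set iteration counts under mesh refinement. We know of no earlier result that determines the dimension-free rate as a function of the dropping rule.

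Our example starts from the classical bidiagonal chain (Nesterov 2004, Sect. 2.1), which by itself gives only the lower bound $1/K^2$. The new ingredient is a family of constraints that are violated repeatedly, at times when they are outside the working set.

## 3 Convergence analysis

We assume (A1) throughout. The following condition is used only for linear rates.

- **(A2)** There is $\mu\in(0,L]$ such that $\phi(y)-\phi(y^*)\ge\frac\mu2\operatorname{dist}(y,Y^*)^2$ for all $y\in\Omega$ with $\phi(y)\le\phi(y^1)$, where $Y^*$ is the solution set of (1.3). We put $\kappa=L/\mu$.

The first lemma explains the definition (1.4).

**Lemma 3.1** *An index belongs to at most $\nu(p)$ of any $p$ consecutive sets $V_k,\dots,V_{k+p-1}$.*

*Proof* Suppose that an index is released for the $j$th time at iteration $t$. It is not idle at $y^t$. It therefore cannot be dropped before iteration $t+\tau_j$, nor released again before iteration $t+\tau_j+1$. As the schedule is nondecreasing, $j$ releases within $p$ consecutive iterations require $(\tau_1+1)+\dots+(\tau_{j-1}+1)\le p-1$. □

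**Lemma 3.2** *For every $k\ge1$ and $y^*\in Y^*$,*

$$\Delta_k-\Delta_{k+1}\ge\frac{\|g^k_{V_k}\|^2}{2L},\qquad \Delta_k\le\|g^k_{V_k}\|\,\|y^*_{V_k}\|.$$

*Proof* The set $W_k$ contains $V_k$ and the support of $y^k$. Thus the point obtained from $y^k$ by adding $-g_i^k/L$ to the coordinates $i\in V_k$ lies in $\Omega_{W_k}$. The first inequality follows from the Lipschitz continuity of $\nabla\phi$.

By (2.1) we have $(g^k)^Ty^k=0$ and $g^k_{\mathcal E}=0$. Moreover $g^k_i\ge0$ for $i\in\mathcal I\setminus V_k$. Convexity now gives

$$\Delta_k\le(g^k)^T(y^k-y^*)\le-\sum_{i\in V_k}g_i^ky_i^*,$$

and the Cauchy–Schwarz inequality finishes the proof. □

We next combine the usual recursion for $1/\Delta_k$ with the count in Lemma 3.1.

**Lemma 3.3** *Let $k,p\ge1$, $y^*\in Y^*$ and $\mathcal U=V_k\cup\dots\cup V_{k+p-1}$. If $\Delta_{k+p}>0$, then*

$$\frac1{\Delta_{k+p}}\ge\frac1{\Delta_k}+\frac{p^2}{2L\,\nu(p)\,\|y^*_{\mathcal U}\|^2}.\tag{3.1}$$

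*Proof* For $k\le t<k+p$ put $a_t=\|y^*_{V_t}\|$. By Lemma 3.2, $a_t>0$ and

$$\frac1{\Delta_{t+1}}-\frac1{\Delta_t}\ge\frac{\Delta_t-\Delta_{t+1}}{\Delta_t^2}\ge\frac1{2La_t^2}.$$

Sum over $t$ and use $\sum a_t^{-2}\ge p^2/\sum a_t^2$. Lemma 3.1 gives $\sum a_t^2\le\nu(p)\|y^*_{\mathcal U}\|^2$. □

Taking $k=1$ and $p=K$ proves the upper half of (1.5).

**Theorem 3.4** *Assume (A1). For every schedule, every $K\ge1$ and every $y^*\in Y^*$, Algorithm 1 satisfies*

$$\tfrac12\|X^{K+1}-X^*\|_F^2\le\Delta_{K+1}\le2L\|y^*_{\mathcal I}\|^2\,\frac{\nu(K)}{K^2}.$$

**Theorem 3.5** *Assume (A1) and (A2), and let $p^2\ge8\kappa\,\nu(p)$. Then the conservative variant satisfies $\Delta_{k+p}\le\Delta_k/2$ for all $k\ge1$.*

*Proof* An index released at an iteration $t\ge k$ has had a zero multiplier at all of $y^0,\dots,y^t$. Hence $y^k_{\mathcal U}=0$. Choose $y^*\in Y^*$ nearest to $y^k$. Then

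$$\|y^*_{\mathcal U}\|^2\le\|y^*-y^k\|^2\le2\Delta_k/\mu,$$

and (3.1) gives $\Delta_{k+p}\le4\kappa\,\nu(p)\Delta_k/p^2$. □

**Remark 3.1** For a constant schedule $\tau_j=\tau$ the conservative modification is unnecessary. Let $p\le\tau+1$, so that $\nu(p)=1$. An index with $y_i^k>0$ belongs to $W_{k-1},\dots,W_{k+\tau-1}$, and so again $y^k_{\mathcal U}=0$. Then (3.1) gives $\Delta_{k+p}\le\Delta_k/(1+p^2/(4\kappa))$. With $p=\min(\tau+1,\lceil\sqrt\kappa\rceil)$, the gap is halved in $O(\kappa/\tau+\sqrt\kappa)$ iterations.

## 4 Worst-case examples

We first construct a quadratic function on a nonnegative orthant on which Algorithm 1 is slow. We then realize it as the dual of (1.1), and approximately as the dual of (1.2). No attempt is made to optimize the constants.

### 4.1 A quadratic model

Fix a schedule and integers $p,K\ge1$. Put

$$\nu=\nu(p),\qquad N=K+p+1,\qquad\rho=2^{-1/(2p)},\qquad\sigma=\frac{\sqrt\nu}{49p}.$$

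The variables will form $N$ blocks, and each iteration will make one more block positive. Before its turn, each variable is violated a few times. These violations point towards the solution on average, but each of them disappears at the next iterate.

If $\nu\ge2$, set

$$r=\lfloor\nu/2\rfloor,\qquad T=\lfloor p/r\rfloor,\qquad\eta=\frac1{4\sqrt{pT}},\qquad D=\{T+1,\dots,T+p\}.$$

By (1.4), $r\tau_r\le\tau_r+\dots+\tau_{\nu-1}\le p$. Also $r\ge\nu/3$. Therefore

$$\tau_r\le T\le p,\qquad\eta T\le\tfrac14,\qquad\eta\ge7\sigma.\tag{4.1}$$

The violation times must be far apart, yet nearly uncorrelated. We obtain them by thinning a pairwise independent affine family of the kind used by Carter and Wegman (1979).

**Lemma 4.1** *Let $\nu\ge2$. There are a set $\Gamma$ with $|\Gamma|\le64p^2$, a number $\theta\ge1/(8T)$ and functions $\chi_a:D\to\{0,1\}$, $a\in\Gamma$, such that:*

(i) *any two points at which $\chi_a=1$ differ by more than $T$, and there are at most $r$ such points;*

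(ii) *$|\Gamma|^{-1}\sum_a\chi_a(d)=\theta$ for every $d\in D$;*

(iii) *$|\Gamma|^{-1}\sum_a\big(\sum_{d\in D}x_d(\chi_a(d)-\theta)\big)^2\le2\theta\|x\|^2$ for every $x\in\mathbb R^D$.*

*Proof* Choose a prime $P$ with $4p<P\le8p$. Let $h=\lfloor P/(4T)\rfloor$ and $\theta=h/P$. Then $h\ge1$ and $\theta\ge1/(8T)$. For $a=(u,v)\in\mathbb Z_P^2$, put $\chi_a(d)=1$ if $u+vd\in\{0,\dots,h-1\}$ modulo $P$, and $\chi_a(d)=0$ otherwise.

Call $v$ admissible if none of $v,2v,\dots,Tv$ lies in $\{1-h,\dots,h-1\}$ modulo $P$. At most $T(2h-1)<P/2$ values of $v$ are inadmissible. Let $\Gamma$ consist of all $(u,v)$ with $v$ admissible, so that $|\Gamma|\ge P^2/2$.

Admissibility gives the spacing in (i), and the count follows from $p<r(T+1)$. Averaging over $u$ gives (ii).

If $a$ is uniform on all of $\mathbb Z_P^2$, the variables $\chi_a(d)$, $d\in D$, are pairwise independent with mean $\theta$. The average of the square in (iii) is then $\theta(1-\theta)\|x\|^2$. Restricting to $\Gamma$ at most doubles the average of a nonnegative function. □

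If $\nu=1$, we take instead $\eta=0$, $D=\emptyset$ and a one-point set $\Gamma$.

Index the variables by $(j,a)\in\{0,\dots,N-1\}\times\Gamma$, and call $\{j\}\times\Gamma$ block $j$. Define a matrix $F$ with rows $k=0,\dots,N-1$ by

$$F_{k,(j,a)}=|\Gamma|^{-1/2}\begin{cases}1,&j=k,\\ \eta\theta^{-1}\rho^{\,j-k}\chi_a(j-k),&j-k\in D,\\0,&\text{otherwise.}\end{cases}$$

Let $J$ be the isometry given by $(Ju)_{(j,a)}=|\Gamma|^{-1/2}u_j$, and let $\Pi=JJ^T$. Let $S$ be the $N\times N$ shift matrix with $S_{k,k+1}=1$, and let $c=(1,\rho,\dots,\rho^{N-1})^T$. Our function is

$$q(y)=\tfrac12\|My-c\|^2+\tfrac12\|(I-\Pi)y\|^2,\qquad M=(I-\rho S)F.\tag{4.2}$$

Its Hessian is $H=M^TM+I-\Pi$.

**Lemma 4.2** *The matrix $M_0=MJ$ is unit upper triangular, and all entries of $M_0^{-1}$ on and above the diagonal are positive. Moreover,*

$$\sigma^2/6<\lambda_{\min}(H)\le\lambda_{\max}(H)<12.\tag{4.3}$$

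*Proof* By Lemma 4.1(ii), $M_0=f(\rho S)$, where

$$f(z)=(1-z)\Big(1+\eta\sum_{d\in D}z^d\Big).$$

Write $1/f(z)=\sum_{d\ge0}\gamma_dz^d$ as a formal series, and put $\gamma_d=0$ for $d<0$. Then $M_0^{-1}=\sum_d\gamma_d(\rho S)^d$.

We claim that $\gamma_d>0$ for all $d\ge0$. This is clear if $\nu=1$. Otherwise $\gamma_0=1$ and

$$\gamma_d=\gamma_{d-1}-\eta\gamma_{d-T-1}+\eta\gamma_{d-T-p-1},\qquad d\ge1.$$

We show by induction that $\gamma_d\ge(1-2\eta)\gamma_{d-1}$, as is usual for nonoscillation of delay equations. The induction hypothesis and (4.1) give

$$\gamma_{d-T-1}\le(1-2\eta)^{-T}\gamma_{d-1}\le2\gamma_{d-1}.$$

Substituting this into the recurrence completes the induction.

Comparing coefficients in $(1+\eta\sum_{d\in D}z^d)/f(z)=1/(1-z)$ now shows that $\gamma_d\le1$. The series therefore converges at $\rho$, and

$$\|M_0^{-1}\|\le\sum_d\gamma_d\rho^d=1/f(\rho).$$

If $\nu=1$, then $f(\rho)=1-\rho\ge1/(4p)$. If $\nu\ge2$, then

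$$f(\rho)\ge\eta\rho^{T+1}(1-\rho^p)\ge\tfrac\eta2(1-2^{-1/2})\ge\eta/7.$$

In both cases $\|M_0^{-1}\|\le1/\sigma$. Also $\|M_0\|\le2+2\eta\le5/2$.

We next bound $M(I-\Pi)$, which vanishes if $\nu=1$. Let $\nu\ge2$ and $x\in\mathbb R^N$, with $x_k=0$ for $k<0$. The $(j,a)$ entry of $(I-\Pi)F^Tx$ is

$$|\Gamma|^{-1/2}\,\eta\theta^{-1}\sum_{d\in D}\rho^dx_{j-d}\,(\chi_a(d)-\theta).$$

Lemma 4.1(iii) yields

$$\|(I-\Pi)F^Tx\|^2\le\frac{2\eta^2}{\theta}\sum_j\sum_{d\in D}x_{j-d}^2\le16\eta^2Tp\,\|x\|^2=\|x\|^2.$$

Hence $\|M(I-\Pi)\|\le2$, and $\lambda_{\max}(H)\le\frac{25}4+4+1<12$.

Finally, write $y=Ju+w$ with $w=(I-\Pi)y$. Then

$$\sigma\|u\|\le\|M_0u\|\le\|My\|+2\|w\|\le\sqrt{5\,y^THy},$$

and $\|w\|^2\le y^THy$. Thus $\sigma^2\|y\|^2\le(5+\sigma^2)y^THy$, where $\sigma<1$. □

We now remove ties. In $F$, replace every zero entry $F_{k,(j,a)}$ with $j>k$ by $-\delta$, and redefine $M$, $M_0$, $q$ and $H$ accordingly. The matrix $M_0$ stays unit upper triangular. The other conclusions of Lemma 4.2 are strict inequalities, so they persist for small $\delta>0$. We fix such a $\delta$.

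Let $c_{<k}$ be the vector $c$ with its coordinates $k,\dots,N-1$ set to zero, and define

$$z^k=JM_0^{-1}c_{<k},\qquad0\le k\le N.$$

**Lemma 4.3** *Algorithm 1, applied to $q$ on the nonnegative orthant, generates $y^k=z^k$ for $0\le k\le N$. For each such $k$ and each index $i$, exactly one of $z^k_i$ and $\nabla_iq(z^k)$ is nonzero. Moreover,*

$$q(z^k)=\frac{\rho^{2k}-\rho^{2N}}{2(1-\rho^2)}.\tag{4.4}$$

*Proof* By Lemma 4.2, $z^k$ is positive on blocks $0,\dots,k-1$ and zero elsewhere. We have $(I-\Pi)z^k=0$ and $Mz^k-c=-(c-c_{<k})$, which gives (4.4). In particular $z^N$ is the unconstrained minimizer of $q$.

For $k<N$, the identity $(I-\rho S)^T(c-c_{<k})=\rho^ke_k$ gives

$$\nabla q(z^k)=-\rho^kF^Te_k.\tag{4.5}$$

This vector is zero on the blocks before $k$ and negative on block $k$. At an index $(j,a)$ with $j>k$, it is negative if $j-k\in D$ and $\chi_a(j-k)=1$, and positive otherwise. This proves the second assertion.

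We prove the first by induction, starting from $z^0=0$. Suppose that $y^t=z^t$ for all $t\le k$, where $k<N$. Blocks $0,\dots,k-1$ are positive at $y^k$, and block $k$ is violated. So $W_k$ contains the support of $z^{k+1}$. By (2.1) and strict convexity, it remains to show that no index violated at $z^{k+1}$ belongs to $W_k$.

Let $(j,a)$ be such an index. Then $j\ge k+1$, so its multiplier is zero at $y^0,\dots,y^k$. If it was not violated at any of these points, it has never been released.

Otherwise, the times $t\le k$ at which it was violated are those with $j-t\in D$ and $\chi_a(j-t)=1$. There are at most $r$ of them, so its current holding time is at most $\tau_r\le T$. Let $t$ be the last of them. We claim that $k+1-t>T$.

- If $j=k+1$, this follows from $j-t\in D$.
- If $j>k+1$, then $\chi_a(j-k-1)=1$ as well, and it follows from Lemma 4.1(i).

The index is therefore idle at the $k-t\ge T$ consecutive iterates $y^{t+1},\dots,y^k$. Under either variant it has been dropped by iteration $k$ and has not been released again. □

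Since $\rho^{2p}=1/2$ and $N=K+p+1$, formula (4.4) gives

$$q(z^{k+1})\ge\tfrac12\,2^{-k/p}\,q(z^1),\qquad0\le k\le K.\tag{4.6}$$

When $p=K$, it also gives

$$q(z^{K+1})\ge\tfrac18\,q(0)\ge\tfrac1{16}\lambda_{\min}(H)\|z^N\|^2.\tag{4.7}$$

**Remark 4.1** The proof of Lemma 4.3 uses only three properties of the working sets:

- they contain all positive and all violated indices;
- an index enters only when it is violated;
- an index that has never been positive is held for at most $\tau_j$ idle iterations after its $j$th release.

The lemma, and Theorem 4.4 below, therefore hold for every rule with these properties, including adaptive and randomized ones.

### 4.2 Diagonal data matrices

In the first realization the lower bound holds for the distance to the nearest matrix as well as for the gap.

**Theorem 4.4** *There is an absolute constant $c_0>0$ with the following property. For every schedule and every $K\ge1$, there is an instance of (1.1) with diagonal data, $\mathcal E=\emptyset$ and $n=m=O(K^3)$, which satisfies (A1), has a unique dual solution $y^*$, and on which Algorithm 1 gives*

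$$\tfrac12\|X^{K+1}-X^*\|_F^2=\Delta_{K+1}\ge c_0L\|y^*\|^2\,\frac{\nu(K)}{K^2}.$$

*Proof* Take $p=K$ and write $q(y)=\frac12y^THy-\bar b^Ty+q(0)$. Let $\mathbf 1$ be the vector of ones. For $\beta>0$ set

$$C=\beta I,\qquad A_i=\operatorname{Diag}(H^{1/2}e_i),\qquad b=\beta H^{1/2}\mathbf 1+\bar b.$$

Then $L=\lambda_{\max}(H)$. For large $\beta$, the matrix $C+\operatorname{Diag}(H^{-1/2}(\bar b+\mathbf 1))$ verifies (A1).

Wherever $\beta\mathbf 1+H^{1/2}y>0$, we have $\phi(y)=q(y)-q(0)$. For large $\beta$ this holds on a neighbourhood of the compact set $\{q\le q(0)\}$, and by convexity $\phi>0$ outside that set. So the iterates are those of Lemma 4.3, and $y^*=z^N$.

Finally, $\|X^k-X^*\|_F^2=(z^k-z^N)^TH(z^k-z^N)=2q(z^k)$. The bound now follows from (4.7) and (4.3). □

**Remark 4.2** Algorithm 2 of Shen et al. (2020), as originally stated, cannot beat the order $1/K$ either, whatever matrices replace the L-BFGS ones. The reason here is simply its threshold parameter $\epsilon$.

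Use the realization above with $\mu=1/(2K)$, $H=I-(1-\mu)\mathbf 1\mathbf 1^T/m$ and $\bar b=\mu\epsilon\mathbf 1$. Then $L=1$ and $y^*=\epsilon\mathbf 1$. Take $m$ so large that $\mu\epsilon\sqrt m/2$ exceeds both $\epsilon$ and the stopping tolerance.

From $y^0=0$, induction gives $y^k=\epsilon(1-(1-\mu)^k)\mathbf 1$ for $k\le K$. Indeed, no variable is declared free, the fast step $-y^k$ is not a descent direction, and the safe step $-g^k$ is accepted with unit length. Hence $\Delta_K\ge L\|y^*\|^2/(16K)$.

A smaller threshold cures this particular example. Theorem 4.4 shows that the rate stays at $1/K$ when there is no threshold and the free variables are solved for exactly.

### 4.3 Correlation matrices

We now prove the lower half of (1.5) for the special problem (1.2).

**Theorem 4.5** *There are absolute constants $c_1,c_2>0$ with the following property. For every schedule and all $p,K\ge1$, there is an instance of (1.2) of order $n=O((K+p)p^4)$ such that:*

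(i) *$C$ has unit diagonal and entries in $[-1,1]$, $L=1$, (A1) holds, and the dual solution $y^*$ is unique;*

(ii) *(A2) holds with $\kappa\le c_1p^2/\nu(p)$, and Algorithm 1 gives*

$$\Delta_{k+1}\ge\tfrac13\,2^{-k/p}\Delta_1>0,\qquad0\le k\le K;$$

(iii) *if $p=K$, then also $\Delta_{K+1}\ge c_2L\|y^*_{\mathcal I}\|^2\nu(K)/K^2$.*

*Proof* Replace $q$ by $q/24$. This affects neither the points $z^k$ nor (4.6) and (4.7). We keep the notation $q(y)=\frac12y^THy-\bar b^Ty+q(0)$. Now $H\preceq I/2$ and $\lambda:=\lambda_{\min}(H)\ge\sigma^2/144$.

*The instance.* Let $m_0=N|\Gamma|$, $Z=H^{-1}-I\succeq I$ and $s=\lceil2\|Z\|\rceil+2$, so that $4\le s=O(p^2)$. Define the isometry $U=I_{m_0}\otimes(s^{-1/2}\mathbf 1_s)$, which makes $s$ copies of each coordinate. Put $Q=I-UU^T$ and

$$G=\begin{pmatrix}1&0\\0&\frac s{s-1}Q-UZU^T\end{pmatrix},\qquad\text{so that}\qquad G_+=\begin{pmatrix}1&0\\0&\frac s{s-1}Q\end{pmatrix}.$$

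The matrix $G$ is nonsingular of order $n=1+sm_0$, and $G_+$ has unit diagonal.

Let $C$ be $G$ with its diagonal replaced by ones. Its other entries have modulus at most $1/(s-1)+\|Z\|/s<1$. Take $l=\zeta U\bar b$, where $\zeta>0$ will be small.

The constraint matrices are $e_ie_i^T$ and $\frac12(e_0e_i^T+e_ie_0^T)$. They are mutually orthogonal, and $L=1$. For small $\zeta$, (A1) is verified by the identity matrix with its entries $(0,i)$ and $(i,0)$, $i\ge1$, replaced by $1/(2\sqrt n)$.

*The Hessian.* Write the dual function as $\phi_\zeta(y)=\phi_0(y)-\zeta(U\bar b)^Ty_{\mathcal I}$. Let $\bar y$ be the point with $\bar y_{\mathcal I}=0$ and $C+\mathcal A^*\bar y=G$. Then $\nabla\phi_0(\bar y)=0$.

Since $G$ is nonsingular, $\phi_0$ is smooth near $\bar y$. Let $v_a$ be orthonormal eigenvectors of $G$ with eigenvalues $\lambda_a$, where $v_0=e_0$. The Daleckii–Krein formula (Bhatia 1997, Theorem V.3.3) gives

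$$x^T\nabla^2\phi_0(\bar y)\,x=\sum_{a,a'}\omega(\lambda_a,\lambda_{a'})\,\big(v_a^T(\mathcal A^*x)v_{a'}\big)^2 .$$

Here $\omega\ge0$ is the first divided difference of $t\mapsto\max(t,0)$.

The terms in which exactly one of $a,a'$ is $0$ depend only on $x_{\mathcal I}$. All other terms depend only on $x_{\mathcal E}$. So the Hessian is block diagonal. As $\omega(1,t)=1$ for $t>0$ and $\omega(1,t)=1/(1-t)$ for $t<0$, its inequality block is

$$\tfrac12\big(Q+U(I+Z)^{-1}U^T\big)=\tfrac12\big(Q+UHU^T\big).\tag{4.8}$$

For the equality block, keep only the terms with two positive eigenvalues. This bounds the block from below by the entrywise square of $\operatorname{diag}(1,Q)$. The diagonal blocks of that square are $1$ and $(1-2/s)I+s^{-2}\mathbf 1\mathbf 1^T$, and all of them are $\succeq I/2$. Hence $\nabla^2\phi_0(\bar y)\succeq(\lambda/2)I$.

Choose a closed ball about $\bar y$ on which $\nabla^2\phi_0\succeq(\lambda/4)I$. For small $\zeta$, we have $\phi_\zeta>\phi_\zeta(\bar y)$ on its boundary. By convexity the ball then contains the level set $\{\phi_\zeta\le\phi_\zeta(\bar y)\}$. On that set,

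$$\tfrac\lambda8\|y-\bar y\|^2\le\phi_0(y)-\phi_0(\bar y)\le\zeta\|\bar b\|\,\|y-\bar y\|.\tag{4.9}$$

Since $\bar y$ lies in every $\Omega_W$, the level set contains the solutions of all restricted problems. These solutions are therefore unique. Also (A2) holds with $\mu=\lambda/4$, so $\kappa\le576/\sigma^2$. This proves (i) and the first part of (ii).

*The iterates.* As $\zeta\to0$, the functions

$$\psi_\zeta(x)=\zeta^{-2}\big(\phi_\zeta(\bar y+\zeta x)-\phi_\zeta(\bar y)\big)$$

converge locally uniformly, together with their gradients, to

$$\psi(x)=\tfrac12x^T\nabla^2\phi_0(\bar y)x-(U\bar b)^Tx_{\mathcal I}.$$

By (4.9), for each $W$ the minimizers of $\psi_\zeta$ over $\Omega_W$ stay bounded. They therefore converge to the unique minimizer of $\psi$ over $\Omega_W$.

Put $x^k=(0,2Uz^k)$, with the equality part written first. By (4.8),

$$\psi(x^k)=2(q(z^k)-q(0)),\qquad\nabla\psi(x^k)=(0,U\nabla q(z^k)).\tag{4.10}$$

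We claim that, for small $\zeta$ and $0\le k<N$, the working set $W_k$ consists of $\mathcal E$ and all copies of the indices in the $k$th working set of Lemma 4.3.

At $y^0=0$ the matrix $C_+$ has zeros in positions $(0,i)$, $i\ge1$. Thus $g^0_{\mathcal I}=\zeta U\nabla q(0)$, and the claim holds for $k=0$.

Suppose that it holds up to $k-1$, where $1\le k\le N$. By (4.10) and (2.1), $x^k$ minimizes $\psi$ over $\Omega_{W_{k-1}}$. Hence

$$y^k=\bar y+\zeta(x^k+o(1)),\qquad g^k=\zeta(\nabla\psi(x^k)+o(1)).$$

By Lemma 4.3, each inequality index is of one of three kinds.

- If $x^k_i>0$, then $y^k_i>0$.
- If $\nabla_i\psi(x^k)<0$, then $i$ is violated at $y^k$.
- If $\nabla_i\psi(x^k)>0$, then $g_i^k>0$, and $i$ is idle by (2.1) and the definition of $\Omega_{W_{k-1}}$.

Each copy thus has the same status as its original, and Steps 2 and 3 treat them alike. The claim follows, since only finitely many iterations are involved.

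The set $W_{N-1}$ contains all indices, so $y^*=y^N$. By (4.10),

$$\Delta_k=\zeta^2\big(2q(z^k)+o(1)\big)\quad(1\le k\le N),\qquad\|y^*_{\mathcal I}\|^2=\zeta^2\big(4\|z^N\|^2+o(1)\big).$$

For small $\zeta$, (4.6) now gives the rest of (ii). If $p=K$, (4.7) gives $\Delta_{K+1}\ge\lambda\|y_{\mathcal I}^*\|^2/33$. Since $\lambda\ge\sigma^2/144$, this proves (iii). □

The function $\nu$ is bounded exactly when the schedule has an infinite term. Theorems 3.4 and 4.5 therefore have the following consequence.

**Corollary 4.6** *For a fixed schedule, Algorithm 1 satisfies $\Delta_{K+1}=O(L\|y^*_{\mathcal I}\|^2/K^2)$ uniformly over the instances of (1.1) satisfying (A1) if and only if $\tau_j=\infty$ for some $j$. The same is true for the instances of (1.2).*

## 5 Conclusion

We determined the worst-case rate of dual active-set methods for the matrix approximation problem that release all violated inequalities, solve the restricted problems exactly, and drop idle inequalities according to a nondecreasing schedule. Under the Slater condition the rate is $\nu(K)/K^2$ up to absolute constants, and nearest correlation matrix problems already attain it. The rate is thus decided by how often a single constraint can return to the working set.

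Our results do not cover the cost of the restricted problems, or rules that add nearly violated constraints. For nonconstant schedules, we also do not know whether Theorem 3.5 holds without the conservative modification.
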